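# WORST-CASE GRADIENT COMPLEXITY OF MINIMIZATION WITH A PARTIALLY KNOWN HESSIAN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract** Structured quasi-Newton methods compute one part $C$ of the Hessian matrix and approximate the remainder, which is often known to lie in a linear space $\mathcal L$ of symmetric matrices. This paper determines, for every such space, how much this knowledge can accelerate local minimization in the worst case. We assume that $C$ is positive definite at the solution and that the Hessian preconditioned by $C$ has its eigenvalues in a given positive interval centered at one, with endpoint ratio $\kappa$. The worst case is taken over $C$ as well as over the objective function. Let $q$ be the number of matrix-vector products that determine a member of $\mathcal L$, and let $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We prove that the number of gradient evaluations needed to reduce the error by a factor $\varepsilon\le10^{-10}$ is, within absolute constant factors, $\min\{q+1,\lceil\log\varepsilon/\log\theta\rceil\}$. The lower bound holds for all randomized methods, even on quadratic functions. Thus it is optimal, up to a constant, either to recover the whole remainder or to ignore its structure. If $q\ge10^4k^3$, no method improves the worst-case error of $k$ Chebyshev steps by more than an absolute constant factor. Finally, we apply the results to the structured Broyden family, sparse problems and nonlinear least squares problems.

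## 1. Introduction

We consider the local solution of the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where the Hessian matrix splits as

$$\nabla^2f(x)=C(x)+G(x).\tag{1.2}$$

The matrix $C(x)$ can be evaluated, while $G(x)$ must be inferred from gradients. Two standard choices of $C$ are the Gauss–Newton matrix of a least squares problem and the penalty term of an augmented Lagrangian [21]. Frequently one also knows a linear space $\mathcal L$ that contains $G(x)$, such as the matrices with a given sparsity pattern.

Many methods have been designed to use this information. Toint [22] proposed a sparse update, and Dennis and Walker [5] analyzed least-change updates with a computed part and an affine constraint on the remainder. Engels and Martinez [8] proved local superlinear convergence of the convex class of the structured Broyden family. Yabe and Yamaki [23] extended this result to all bounded parameters. The motivation for this work is that partial knowledge of the Hessian should give more efficient methods. The theorems, however, assert the same type of convergence as in the unstructured case. They do not say how much can be gained.

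Two elementary strategies are always available. The first ignores $\mathcal L$ and uses $C$ as a preconditioner in the Chebyshev iteration, which reduces the error by about $\theta^k$ in $k$ steps. The second recovers $G$ from $q$ gradient differences, where $q$ depends only on $\mathcal L$, and then takes a Newton step. A structured secant method is meant to lie between them, by profiting from each partial piece of information on $G$ as it arrives. We ask whether any method can be substantially faster than both.

For unstructured problems, lower bounds go back to Nemirovsky and Yudin [16]. Randomized methods were treated by Braverman et al. [3] and, more recently, by Dereziński, Epperly and Meyer [6] and Shamir [20]. The last two papers obtain the order $\sqrt\kappa\log(1/\varepsilon)$, for the relative residual, when the dimension is large in comparison with the number of iterations. These arguments rotate the Hessian freely. They therefore do not apply to a general space $\mathcal L$, or even to a sparsity pattern without large dense blocks. For structured matrices, the cost of recovering or approximating the matrix has been studied by Powell and Toint [18], Halikias and Townsend [11], Otto [17], Amsel et al. [1] and Musco and Ramesh [15]. Such results give no lower bound for (1.1), because a minimization method need not recover the matrix.

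In this paper, we show that the answer is negative for every $\mathcal L$, in the worst case over the computed part. Under the assumptions of Section 2, the best error reduction factor $e_k$ attainable with $k$ gradients satisfies

$$e_k\le2\theta^k,\qquad e_k\ge10^{-5}\theta^{70k}\ \text{ if }k\le q/125,\qquad e_k=0\ \text{ if }k\ge q+1.$$

The exponent $70k$ can be replaced by $k$ when $q\ge10^4k^3$. The bounds do not involve $n$. The main step is a reduction, which shows that every linear structure conceals an unstructured problem of dimension proportional to $q$. A penalty term in $C$ confines the solution approximately to a generic subspace. Random entries of $G$ then hide everything about the reduced problem that a few ordinary matrix-vector products would not reveal.

Section 2 describes the problems and the methods. Section 3 contains four lemmas. In Section 4 we prove the reduction and the complexity bounds, and in Section 5 we give applications.

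We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with the inner product $\mathrm{Trace}(AB)$ and the Frobenius norm $\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $\|x\|_H^2=x^THx$. A property holds for *generic* arguments if it holds outside a proper algebraic subset.

## 2. Structured Problems and Methods

Fix a subspace $\mathcal L\subset\mathcal S^n$ of dimension $d$. For $S\in R^{n\times j}$, put $\mathcal L_S=\{E\in\mathcal L: ES=0\}$. The *recovery number* of $\mathcal L$ is

$$q=q(\mathcal L)=\min\{j:\ \mathcal L_S=\{0\}\text{ for some }S\in R^{n\times j}\}.\tag{2.1}$$

For example, $q=n$ for $\mathcal L=\mathcal S^n$, and $q=1$ for diagonal matrices. For a sparsity pattern, $q$ is the generic completion rank of its graph [2].

Fix $0<\delta<1$. We consider all pairs $(f,C)$ that satisfy the following conditions.

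**(A1)** In a neighborhood of a stationary point $x_*$, the function $f$ is twice continuously differentiable, $C$ is continuous, and $G(x)\in\mathcal L$.

**(A2)** The matrix $C(x_*)$ is positive definite, and $\|C(x_*)^{-1/2}G(x_*)C(x_*)^{-1/2}\|\le\delta$.

An initial approximation to $G(x_*)$ in $\mathcal L$ may be included in $C$. Set

$$H=\nabla^2f(x_*),\qquad\kappa=\frac{1+\delta}{1-\delta},\qquad\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{2.2}$$

We will use $\theta\ge\delta/2$ and $\log(1/\theta)\ge2/\sqrt\kappa$.

A *method with $k\ge1$ evaluations* receives $x_0$, evaluates $f$, $\nabla f$ and $C$ at $x_0,\dots,x_{k-1}$, and returns $x_k$. Each new point is an arbitrary Borel function of the earlier points, the earlier data and a random seed. The method may depend on $\mathcal L$, $\delta$ and $k$. It *attains the factor* $\varepsilon$ if, for every problem satisfying (A1) and (A2) and every $x_0$ sufficiently close to $x_*$,

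$$\|x_k-x_*\|_H\le\varepsilon\|x_0-x_*\|_H\tag{2.3}$$

with probability at least $1/2$. The neighborhood may depend on the problem. Let $e_k$ be the infimum of the attainable factors, and let $N(\varepsilon)$ be the least $k$ for which $\varepsilon$ is attainable.

When $C$ is constant and $f$ is quadratic, the structured Broyden family [8, 23] takes the form

$$B_0=C,\qquad B_is_i=-\nabla f(x_i),\qquad x_{i+1}=x_i+s_i,\qquad z_i=Hs_i,$$

$$B_{i+1}=B_i-\frac{B_is_is_i^TB_i}{s_i^TB_is_i}+\frac{z_iz_i^T}{s_i^Tz_i}+\phi_i(s_i^TB_is_i)v_iv_i^T,\qquad v_i=\frac{z_i}{s_i^Tz_i}-\frac{B_is_i}{s_i^TB_is_i}.\tag{2.4}$$

We return to this family in Section 5.

## 3. Basic Preliminaries

Let $\Pi$ be the orthogonal projection of $\mathcal S^n$ onto $\mathcal L$. The orthogonal complement of $\mathcal L_S$ in $\mathcal L$ is

$$\mathcal R_S=\{\Pi(SY^T+YS^T):Y\in R^{n\times j}\}.\tag{3.1}$$

For $G\in\mathcal L$, knowing $GS$ is therefore equivalent to knowing the inner products of $G$ with the members of $\mathcal R_S$. Let $d_j$ be the minimum of $\dim\mathcal L_S$ over $S\in R^{n\times j}$. It is attained by generic $S$.

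The first lemma uses the perturbation argument of Flanders [9].

**Lemma 1** *For $0\le i<q$, we have $d_i-d_{i+1}\ge q-i$. If $1\le m\le q$, then for generic $Z\in R^{n\times m}$ the map $E\mapsto Z^TEZ$ sends $\mathcal L$ onto $\mathcal S^m$.*

*Proof.* Let $\mathcal M$ be a nonzero subspace of $\mathcal S^n$. A generic vector $s$ maximizes the dimension of $U=\mathcal Ms$ and is not orthogonal to $U$. We claim that

$$\dim U\ge q(\mathcal M).\tag{3.2}$$

Let $E\in\mathcal M$ satisfy $Es=0$. If $Ev\notin U$ for some $v$, then for small $t\ne0$ the space $\mathcal M(s+tv)$ contains $Ev$ and vectors close to a basis of $U$. This contradicts maximality. Hence the range of $E$ lies in $U$, and by symmetry $E$ vanishes on $U^\perp$. Thus $E$ vanishes on $U^\perp+Rs$, which has codimension $\dim U-1$. The vector $s$ and a basis of a complement of this space therefore determine every member of $\mathcal M$. This proves (3.2).

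Let $S$ attain $d_i$. Since $q(\mathcal L_S)\ge q-i$, inequality (3.2) with $\mathcal M=\mathcal L_S$ gives the first assertion.

For the second assertion it suffices to find one $Z$. We use induction on $m$. Choose its first column $z_1$ as above, with $\mathcal M=\mathcal L$. Since $\dim U\ge m$ and $z_1$ is not orthogonal to $U$, a generic choice of the other columns gives $Z^TU=R^m$. So the first column of $Z^TEZ$ can be prescribed. Adding a member of $\mathcal L_{z_1}$ does not change the first row or column. Since $q(\mathcal L_{z_1})\ge m-1$, the induction hypothesis allows us to prescribe the remaining block. ∎

Let $\Sigma_i$ be the closure of the cone $\{\Pi(X):X\in\mathcal S^n,\ \mathrm{rank}\,X\le i\}$. By (3.1), we have $\mathcal R_S\subset\Sigma_{2j}$ whenever $S$ has $j$ columns. The next lemma says that a generic subspace nearly preserves rank, even after projection onto $\mathcal L$.

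We use standard facts on semialgebraic sets [7]. Taking the closure preserves dimension. The image of a smooth semialgebraic map has dimension equal to the maximal rank of its derivative. A semialgebraic family of nonempty sets over an open set has a semialgebraic selection, and this selection is $C^1$ on a smaller open set.

**Lemma 2** *Let $1\le m\le q$ and*

$$\gamma=\left\lfloor\frac{m(m+1)}{2(q-m+1)}\right\rfloor.\tag{3.3}$$

*There is $Z\in R^{n\times m}$ with $Z^TZ=I$ such that $Z^T\mathcal LZ=\mathcal S^m$ and, for all $A\in\mathcal S^m$ and $i\ge0$,*

$$\Pi(ZAZ^T)\in\Sigma_i\quad\Longrightarrow\quad\mathrm{rank}\,A\le i+\gamma.\tag{3.4}$$

*Proof.* Both required properties depend only on the range of $Z$, so we may orthonormalize at the end. Put $h=m-\gamma-1$. If $h<0$, then (3.4) is trivial and Lemma 1 suffices. Assume that $h\ge0$.

A symmetric matrix of rank at most $h$ has the form $SJS^T$, where $S\in R^{n\times h}$ and $J$ is a diagonal matrix of signs. The derivative of $S\mapsto\Pi(SJS^T)$ has range $\mathcal R_S$, as in Terracini's lemma. Hence

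$$\dim\Sigma_h\le d-d_h.\tag{3.5}$$

Let $\mathcal Z$ be the semialgebraic set of all $Z$ such that $\Pi(ZAZ^T)\in\Sigma_h$ for some nonsingular $A\in\mathcal S^m$. Suppose that $\mathcal Z$ has an interior point. On some open set we can then select $A=A(Z)$ of class $C^1$. The map $Z\mapsto\Pi(ZA(Z)Z^T)$ has the derivative

$$Y\longmapsto\Pi(YAZ^T+ZAY^T)+\Pi\big(Z\,(A'(Z)Y)\,Z^T\big).$$

The first term has range $\mathcal R_Z$, whose dimension is $d-d_m$ for generic $Z$. The second term has rank at most $m(m+1)/2$. Since the map takes its values in $\Sigma_h$, inequality (3.5) yields

$$d_h-d_m\le m(m+1)/2.$$

On the other hand, Lemma 1 gives $d_h-d_m\ge(\gamma+1)(q-m+1)>m(m+1)/2$. This contradiction shows that $\mathcal Z$ has empty interior. Being semialgebraic, it is nowhere dense. By Lemma 1 we can choose $Z\notin\mathcal Z$ with $Z^T\mathcal LZ=\mathcal S^m$.

Suppose now that $\Pi(ZAZ^T)\in\Sigma_i$ and $\mathrm{rank}\,A\ge i+\gamma+1$. We can make $A$ nonsingular by adding a symmetric matrix of rank at most $h-i$. The sum shows that $Z\in\mathcal Z$, a contradiction. ∎

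A space of symmetric matrices of rank at most $p$ vanishes, as a space of quadratic forms, on a subspace of codimension at most $p$. We need a version of this fact in which the matrices arrive successively and have low rank only approximately. Let $\sigma_{p+1}(A)$ denote the $(p+1)$-st singular value of $A$, or zero if $p\ge m$.

**Lemma 3** *Let $j$, $m$, $p$, a finite-dimensional Euclidean space $\Omega$ and a number $\alpha>0$ be given. There are $\zeta>0$ and a Borel rule with the following property. Suppose that the linear maps $\mathcal A_1,\dots,\mathcal A_j:\Omega\to\mathcal S^m$ have norm at most one and satisfy*

$$\sigma_{p+1}\Big(\sum_t\mathcal A_tu_t\Big)\le\zeta\qquad\text{whenever }\sum_t\|u_t\|^2\le1.\tag{3.6}$$

*Then the rule selects subspaces $R^m=W_0\supset W_1\supset\dots\supset W_j$ of codimension at most $p$, where $W_t$ depends only on $\mathcal A_1,\dots,\mathcal A_t$. The orthogonal projections $P_t$ onto $W_t$ satisfy*

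$$\|P_t(\mathcal A_tu)P_t\|_F\le\alpha\|u\|\qquad(u\in\Omega).\tag{3.7}$$

*Proof.* Let $X_t(\zeta)$ be the compact set of $t$-tuples of maps of norm at most one that satisfy (3.6). The distance between two tuples is the largest distance between corresponding maps.

We first treat $a=(\mathcal A_1,\dots,\mathcal A_t)\in X_t(0)$. For $i=1,\dots,t$, choose $A_i$ in the range of $\mathcal A_i$ whose compression to $W_{i-1}$ has maximal rank. Let $W_i=W_i(a)$ be the kernel of this compression in $W_{i-1}$. We fix these choices so that they depend only on the first $i$ maps.

Every $A$ in the range of $\mathcal A_i$ has zero compression to $W_i$. Indeed, in the compression of $A_i+\tau A$ to $W_{i-1}$, the Schur complement on $W_i$ is $\tau P_iAP_i+O(\tau^2)$, and it must vanish by maximality of the rank.

To bound the codimension, put $V_i=W_{i-1}\cap W_i^\perp$. On $W_t^\perp=V_1\oplus\dots\oplus V_t$, let $D_\tau$ multiply $V_i$ by $\tau^{3^{-i}}$. Consider

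$$D_\tau\Big(\sum_{i=1}^t\tau^{-2\cdot3^{-i}}A_i\Big)D_\tau,$$

with each $A_i$ compressed to $W_t^\perp$. Block $(h,l)$ of the $i$-th term carries the factor $\tau^{3^{-h}+3^{-l}-2\cdot3^{-i}}$, which tends to zero with $\tau>0$ if $\min(h,l)<i$. If $h,l\ge i$, the block is zero unless $h=l=i$, and the block $(i,i)$ is nonsingular. The displayed matrix thus has a nonsingular limit. Since every linear combination of the $A_i$ has rank at most $p$, we obtain $\operatorname{codim}W_t(a)\le p$.

We now prove the following statement by downward induction on $t$. For each $a\in X_t(0)$ there are $\zeta(a)\in(0,\alpha]$ and a rule for choosing $W_{t+1},\dots,W_j$ inside $W_t(a)$. This rule meets the requirements of the lemma at these indices for every tuple in $X_j(\zeta(a))$ whose first $t$ members are at distance less than $\zeta(a)$ from $a$.

For $t=j$ there is nothing to choose. Assume the statement for $t+1$, and let $a\in X_t(0)$. The extensions $a^+\in X_{t+1}(0)$ of $a$ form a compact set. Cover it by finitely many open balls with centers $a^+$ and radii $\zeta(a^+)$. By compactness, there is $\zeta(a)>0$, smaller than these radii, such that the balls also cover every member of $X_{t+1}(\zeta(a))$ whose first $t$ maps are within $\zeta(a)$ of $a$.

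When $\mathcal A_{t+1}$ arrives, take the first ball that contains the actual tuple. Put $W_{t+1}=W_{t+1}(a^+)$, and continue with the rule for $a^+$. Inequality (3.7) holds because $\mathcal A_{t+1}$ is within $\alpha$ of a map whose range has zero compression to $W_{t+1}$. The case $t=0$ is the lemma. ∎

The last lemma concerns unstructured matrices. Let $\mathcal W(m,\nu)$ be the law of $\Gamma^T\Gamma$, where $\Gamma$ is an $(m+\nu)\times m$ matrix of independent standard normal entries. This law is orthogonally invariant. For $K\sim\mathcal W(m,\nu)$ we use two classical facts [14, Section 3.2].

**(W1)** Partition $K$ with a trailing block of order $w$. The matrices $K_{11}$, $K_{21}K_{11}^{-1/2}$ and $K_{22}-K_{21}K_{11}^{-1}K_{12}$ are independent. The first has law $\mathcal W(m-w,\nu+w)$, the second has independent standard normal entries, and the third has law $\mathcal W(w,\nu)$.

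**(W2)** For fixed $y\ne0$, the variable $\|y\|^2/(y^TK^{-1}y)$ is chi-square with $\nu+1$ degrees of freedom.

The use of (W1) against adaptive algorithms is due to Braverman et al. [3]. A *round* consists of products with several vectors, all chosen before any of these products is seen.

**Lemma 4** *Let $K\sim\mathcal W(m,\nu)$, let $b$ be a fixed unit vector, and put $z=K^{-1}b$. Suppose that an algorithm makes $k-1$ rounds of products with $K$, uses at most $p\le m-6$ vectors in all, and returns $\hat z$. Put*

$$\lambda=\frac{m-p-5}{m-p+\nu}.\tag{3.8}$$

*Then $\|\hat z-z\|_K\le10^{-4}\lambda^{k/2}\|z\|_K$ with probability at most $0.04$.*

*Proof.* Condition on the random seed, and add a $k$-th round consisting of $\hat z$. After any round, let $V$ be the span of the vectors used so far. Let $K'$ be the Schur complement of $K$ on $V^\perp$, and let $y\in V^\perp$ be the right-hand side obtained from $b$ by the same elimination. The answers determine $y$ and all of $K$ except $K'$. A new product with $K$ is equivalent to a product with $K'$. By (W1) and induction, the conditional law of $K'$ is $\mathcal W(\dim V^\perp,\nu)$.

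Consider one round that enlarges $V$, and let $w\ge m-p-1$ be the dimension left unexplored after it. Split the old vector $y$ into a newly explored part $y_1$ and a remaining part $y_2$. By (W1) and (W2), the new right-hand side is

$$y_+=y_2-K'_{21}(K'_{11})^{-1}y_1=y_2+\sigma\xi.$$

Here $\xi$ is standard normal in $R^w$ and independent of $\sigma$. If $y_1\ne0$, then $\|y_1\|^2/\sigma^2$ is chi-square with $w+\nu+1$ degrees of freedom. If $y_1=0$, then $y_+=y_2$ and the final estimate below is trivial.

Given $\sigma$, the variable $\|y_+\|^2/\sigma^2$ is chi-square with $w+2J$ degrees of freedom, where $J$ is Poisson with mean $\mu=\|y_2\|^2/(2\sigma^2)$. Using $t\le e^{(t^2-1)/2}$, we obtain

$$\mathbb E\big[\|y_+\|^{-2}\mid\sigma\big]=\frac1{\sigma^2}\int_0^1t^{w-3}e^{\mu(t^2-1)}dt\le\frac1{\|y_2\|^2+(w-4)\sigma^2}.$$

The last expression is concave in $\sigma^{-2}$. Jensen's inequality gives, conditionally on the earlier rounds,

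$$\mathbb E\|y_+\|^{-2}\le\Big(\|y_2\|^2+\frac{w-4}{w+\nu+1}\|y_1\|^2\Big)^{-1}\le\frac1{\lambda\|y\|^2}.$$

Thus the final vector $y$ satisfies $\mathbb E\|y\|^{-2}\le\lambda^{-k}$.

Since $\hat z$ belongs to the final space $V$,

$$\|\hat z-z\|_K^2\ge\min_{v\in V}\|v-z\|_K^2=y^T(K')^{-1}y=\frac{\|y\|^2}{\chi_1},\qquad\|z\|_K^2=\frac1{\chi_0},$$

where $\chi_0$ and $\chi_1$ are both chi-square with $\nu+1$ degrees of freedom. By Markov's inequality, each of the events $\|y\|^2\le\lambda^k/100$ and $\chi_1\ge100(\nu+1)$ has probability at most $0.01$. By Chernoff's inequality, the event $\chi_0\le10^{-4}(\nu+1)$ has probability at most $(10^{-4}e)^{(\nu+1)/2}<0.02$. Outside these three events, the squared relative error exceeds $10^{-8}\lambda^k$. ∎

## 4. Optimal Rates of Convergence

We first prove the reduction. Fix $1\le m\le q$, and take $Z$ and $\gamma$ from Lemma 2. Define $\Psi:\mathcal L\to\mathcal S^m$ by $\Psi E=Z^TEZ$, so that $\Psi^*A=\Pi(ZAZ^T)$. Let $\mathcal L''$ be the kernel of $\Psi$, and let $\mathcal L'$ be its orthogonal complement in $\mathcal L$. Denote the orthogonal projections onto these spaces by $\Pi''$ and $\Pi'$. Let $\Lambda:\mathcal S^m\to\mathcal L'$ be the inverse of the restriction of $\Psi$ to $\mathcal L'$.

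Given $F\in\mathcal S^m$ and positive numbers $\eta$ and $T$, define the random matrix

$$G=\Lambda(F+\eta\,\Xi)+T\,\Xi''\in\mathcal L,\tag{4.1}$$

where $\Xi$ and $\Xi''$ are independent standard normal vectors of the Euclidean spaces $\mathcal S^m$ and $\mathcal L''$. Then $Z^TGZ=F+\eta\Xi$.

**Theorem 1** *Let $j\ge0$, $p=2j+\gamma$ and $0<\eta<1$. There is $T>0$ with the following property. For every algorithm that makes $j$ adaptive products with the matrix (4.1), there is a randomized algorithm that makes $j$ rounds of products with $F$ and uses at most $p$ vectors in all. For every $F$ with $\|F\|\le1$, the laws of the two outputs differ by at most $\eta$ in total variation.*

*Proof.* Put $\Omega=\mathcal S^m\times\mathcal L''$, and define $\Theta:\Omega\to\mathcal L$ by $\Theta(A,E)=\eta\Lambda A+TE$. Then $G=\Theta\omega$, where $\omega$ is normal with mean $(F/\eta,0)$ and identity covariance.

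Let $S_t$ contain the first $t$ vectors chosen by the algorithm. Knowing $GS_t$ is equivalent to knowing the projection of $\omega$ onto $\Theta^*\mathcal R_{S_t}$. These spaces increase with $t$. Let $Q_t$ be the orthogonal projection onto the orthogonal complement of $\Theta^*\mathcal R_{S_{t-1}}$ in $\Theta^*\mathcal R_{S_t}$. The new information at step $t$ is $Q_t\omega$. Given the past, it is normal with mean $Q_t(F/\eta,0)$ and covariance $Q_t$.

Define $\mathcal A_tu$ to be the $\mathcal S^m$-component of $Q_tu$. These maps have norm at most one. Take $\zeta$ from Lemma 3, with

$$\alpha=\frac{\eta^2}{(j+1)\sqrt m}.$$

This number $\zeta$ does not depend on $T$. We show that (3.6) holds when $T$ is large.

Let $\sum\|u_t\|^2\le1$ and write $\sum Q_tu_t=(A,E)$. This vector has norm at most one and equals

$$\Theta^*R=(\eta\Lambda^*R,\ T\Pi''R)$$

for some $R\in\mathcal R_{S_j}\subset\Sigma_{2j}$. Since $\Lambda\Psi=\Pi'$, we have

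$$\Psi^*A=\eta\Pi'R=\eta R-\frac\eta TE.$$

Thus $\|A\|_F\le1$, and $\Psi^*A$ is within $1/T$ of the closed cone $\Sigma_{2j}$. As $T\to\infty$, the compact set of all matrices with these two properties decreases to a set of matrices of rank at most $p$, by Lemma 2. Hence $\sigma_{p+1}(A)\le\zeta$ for all large $T$, uniformly over all choices of the vectors. Fix such a $T$.

The second algorithm runs the first one as follows. At step $t$ it computes $\mathcal A_t$ and obtains $W_t$ from Lemma 3. In one round it multiplies $F$ by a basis of $W_{t-1}\cap W_t^\perp$. It then knows $F$ on $W_t^\perp$, and hence, by symmetry, it knows

$$F_t=F-P_tFP_t.$$

In place of $Q_t\omega$, it draws a normal vector with mean $Q_t(F_t/\eta,0)$ and covariance $Q_t$. It uses at most $p$ vectors in all.

By (3.7), the error in the mean at step $t$ is

$$\frac1\eta\|Q_t(P_tFP_t,0)\|=\frac1\eta\max_{\|u\|\le1}\mathrm{Trace}\big(P_t(\mathcal A_tu)P_tF\big)\le\frac{\alpha\sqrt m}\eta=\frac\eta{j+1}.$$

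This also bounds the total variation distance between the two conditional laws. Coupling the $j$ steps successively completes the proof. ∎

Next we construct hard linear systems. We say that $\beta$ is an *admissible bound* for $k$ if

$$\beta=\theta^k\ \text{ and }\ q\ge10^4k^3,\qquad\text{or}\qquad\beta\in\{(\theta/3)^k,\ \theta^{70k}\}\ \text{ and }\ q\ge125k.\tag{4.13}$$

**Theorem 2** *Let $\beta$ be an admissible bound for $k$. There are a positive definite matrix $C$, a vector $g\ne0$, and a probability distribution on a compact subset of*

$$\{G\in\mathcal L:\ \|C^{-1/2}GC^{-1/2}\|<\delta\}$$

*with the following property. Put $H=C+G$ and $s=H^{-1}g$. If a randomized algorithm makes $k-1$ adaptive products with $G$ and returns $\hat s$, then*

$$\mathrm{Prob}\big(\|\hat s-s\|_H\le10^{-5}\beta\,\|s\|_H\big)\le\frac1{10}.\tag{4.2}$$

*When $\beta=(\theta/3)^k$, we can also require $\|C^{-1/2}GC^{-1/2}\|_F<\delta\sqrt{20k}$.*

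*Proof.* Put $j=k-1$ and $p=2j+\gamma$. We first choose $m$ and $\nu$ so that $p\le m-6$ and the following two conditions hold.

(i) The number (3.8) satisfies $\lambda^{k/2}\ge\beta/2$.

(ii) With probability at least $0.97$, the spectrum of $K\sim\mathcal W(m,\nu)$ lies in a fixed interval $[a,a']$ with $0<a$ and $a'/a<\kappa$.

Write $l=m+\nu$. For an $l\times m$ standard normal matrix, each of the inequalities

$$\sigma_{\max}\le\sqrt l+\sqrt m+3,\qquad\sigma_{\min}\ge\sqrt l-\sqrt m-3\tag{4.3}$$

fails with probability at most $e^{-9/2}$ [4, Theorem II.13]. Consequently (ii) holds for

$$l=\big\lceil(\sqrt m+4)^2/\theta^2\big\rceil,\qquad\text{and then}\qquad\lambda\ge\theta^2\,\frac{m-p-5}{(\sqrt m+5)^2}.\tag{4.4}$$

*Case $\beta=\theta^k$.* Take $m=100k^2$ and use (4.4). Then $\gamma\le k$ and $m-p-5\ge100k^2-6k$. Hence

$$\lambda^{k/2}\ge\theta^k(1-0.06/k)^{k/2}(1+0.5/k)^{-k}\ge\theta^k/2.$$

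*Case $\beta=(\theta/3)^k$.* Take $m=20k$ and use (4.4). Then $\gamma\le2k$, $m-p-5\ge13k$ and $(\sqrt m+5)^2\le90k$. Hence $\lambda\ge\theta^2/9$.

*Case $\beta=\theta^{70k}$.* If $\sqrt\kappa\le120$, then $\theta/3\ge\theta^{70}$, and the preceding choice applies. Otherwise, take $m=20k$ and $\nu=\lceil120m/\sqrt\kappa\rceil$, so that $1\le\nu\le m$. By [12, Proposition A.3],

$$\mathrm{Prob}\Big(\sigma_{\min}\le\frac{\nu+1}{20\sqrt l}\Big)\le(e/20)^{\nu+1}\le(e/20)^2.$$

The first inequality of (4.3) gives $\sigma_{\max}\le3\sqrt l$. Since $60l/(\nu+1)<\sqrt\kappa$, condition (ii) follows. Moreover,

$$\lambda^{k/2}\ge\Big(1+\frac{\nu+5}{13k}\Big)^{-k/2}\ge e^{-(\nu+5)/26}\ge\tfrac12e^{-93k/\sqrt\kappa}\ge\tfrac12\theta^{70k}.$$

We now define the distribution. Put

$$H_1=\frac{2K}{a+a'},\qquad F=H_1-I,\qquad\delta'=\frac{a'-a}{a'+a}<\delta.$$

Let $G$ be given by (4.1), with $\Xi$ and $\Xi''$ independent of $K$. For a fixed unit vector $b\in R^m$ and a penalty parameter $\rho>0$, set

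$$C=ZZ^T+\rho(I-ZZ^T),\qquad g=Zb.\tag{4.5}$$

Choose $R_0$ so that $\|\Xi\|_F\le R_0$ and $\|\Xi''\|_F\le R_0$ hold together with probability at least $0.99$. Let $\mathcal E$ be the event that these bounds and $\|F\|\le\delta'$ hold. Then $\mathrm{Prob}(\mathcal E)\ge0.96$.

For fixed $\eta$ and $T$, the matrix $G$ ranges over a compact set on $\mathcal E$. As $\rho\to\infty$, uniformly on $\mathcal E$,

$$C^{-1/2}GC^{-1/2}\to Z(F+\eta\Xi)Z^T,\qquad\tilde H:=(Z^TH^{-1}Z)^{-1}\to H_1+\eta\Xi,\tag{4.6}$$

where we take $\eta$ so small that $\delta'+\eta R_0<\delta$. Put $\varepsilon=10^{-5}\beta$ and $z=H_1^{-1}b$. Choose first $\eta\le0.01$ sufficiently small, then $T$ from Theorem 1, and finally $\rho$ sufficiently large. On $\mathcal E$ we then have

$$\|C^{-1/2}GC^{-1/2}\|<\delta,\qquad\|C^{-1/2}GC^{-1/2}\|_F<\delta\sqrt m,$$

and

$$\tfrac12H_1\preceq\tilde H\preceq2H_1,\qquad\|\tilde H^{-1}b-z\|_{H_1}\le\varepsilon\|z\|_{H_1}.\tag{4.7}$$

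The required distribution is the law of $G$ conditioned on $\mathcal E$. None of these choices depends on the algorithm.

For every $u\in R^n$ we have $\|u\|_H\ge\|Z^Tu\|_{\tilde H}$. Also $Z^Ts=\tilde H^{-1}b$ and $\|s\|_H^2=b^T\tilde H^{-1}b$. On $\mathcal E$, the event in (4.2) and the bounds (4.7) therefore imply

$$\|Z^T\hat s-z\|_{H_1}\le3\varepsilon\|z\|_{H_1}\le10^{-4}\lambda^{k/2}\|z\|_{H_1}.\tag{4.8}$$

The event (4.8) depends only on $F$ and on the output. When $\|F\|\le1$, replacing the algorithm by its simulation from Theorem 1 changes the conditional probability of this event by at most $0.01$. Products with $F$ are equivalent to products with $K$, and relative errors are unaffected by scaling. Lemma 4 thus bounds the probability of (4.8) for the simulation by $0.04$. The probability in (4.2) is consequently at most $0.05/0.96<1/10$. ∎

The following theorem is our main result.

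**Theorem 3** *Let $\mathcal L$ be any subspace of $\mathcal S^n$ and let $0<\delta<1$. For the class of problems satisfying (A1) and (A2), the following statements hold.*

*(a) For all $k\ge1$, $e_k\le2\theta^k$. If $k\ge q+1$, then $e_k=0$.*

*(b) If $q\ge10^4k^3$, then $e_k\ge10^{-5}\theta^k$.*

*(c) If $q\ge125k$, then $e_k\ge10^{-5}\max\{(\theta/3)^k,\ \theta^{70k}\}$.*

*(d) Let $0<\varepsilon\le10^{-10}$ and $\ell=\log\varepsilon/\log\theta$. Then*

$$\min\Big\{\frac q{125},\ \frac\ell{140}\Big\}\le N(\varepsilon)\le\min\{q+1,\ \lceil2\ell\rceil\}.$$

*The upper bounds are attained by deterministic methods. The lower bounds remain true if $f$ is restricted to be quadratic and $C$ to be constant.*

*Proof.* (a) Apply the Chebyshev iteration [10] for the interval $[1-\delta,1+\delta]$, with the preconditioner $C(x_0)$. It uses one gradient per step and has fixed coefficients. Linearization at $x_*$ gives

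$$x_k-x_*=\pi_k\big(C(x_*)^{-1}H\big)(x_0-x_*)+o(\|x_0-x_*\|),$$

where the polynomial $\pi_k$ is bounded on that interval by $2\theta^k/(1+\theta^{2k})$. Since $C(x_*)^{-1}H$ is self-adjoint in the $H$-inner product, the factor $2\theta^k$ is attained.

Next let $u_1,\dots,u_q$ be the columns of a matrix $S$ with $\mathcal L_S=\{0\}$. For $x_0\ne x_*$, put $t=\|\nabla f(x_0)\|$. As $x_0\to x_*$,

$$y_i=\frac{\nabla f(x_0+tu_i)-\nabla f(x_0)}t-C(x_0)u_i\longrightarrow G(x_*)u_i.$$

The least squares solution $A\in\mathcal L$ of the equations $Au_i=y_i$ therefore tends to $G(x_*)$. The point $x_0-(C(x_0)+A)^{-1}\nabla f(x_0)$ has error $o(\|x_0-x_*\|)$. So every positive factor is attained with $q+1$ evaluations.

(b), (c) Suppose that a method attains the factor $10^{-5}\beta$, where $\beta$ is an admissible bound. Take $C$, $g$ and $G$ from Theorem 2. Independently draw standard normal variables $x_*\in R^n$ and $f_*\in R$. For $t>0$, set

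$$f(x)=f_*+\tfrac12\|x-x_*\|_H^2,\qquad C(x)\equiv C,\qquad x_0=x_*-tH^{-1}g.$$

Every such problem satisfies (A1) and (A2). By Fatou's lemma, the overall probability of (2.3) exceeds $0.4$ for all small $t$.

Given $G$, the pair $(x_0,f(x_0))$ is a standard normal vector shifted by $O(t)$, uniformly in $G$. For small $t$, the law of $(G,x_0,f(x_0))$ is therefore within $0.1$ in total variation of a law under which $G$ has the same distribution and is independent of $(x_0,f(x_0))$. This triple determines the problem, because

$$f(x)=f(x_0)-tg^T(x-x_0)+\tfrac12(x-x_0)^T(C+G)(x-x_0).\tag{4.9}$$

Hence there are fixed values of $t$, $x_0$ and $f(x_0)$ for which (2.3) has probability greater than $0.3$ over $G$ and the random seed.

By (4.9), the data at $x_0$ are then known, and the data at each later point $x_i$ can be computed from the one product $G(x_i-x_0)$. The vector $\hat s=(x_k-x_0)/t$ is thus obtained from $k-1$ products, and (2.3) is the event in (4.2). This contradicts Theorem 2.

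(d) The upper bound follows from (a), since $2\varepsilon^2<\varepsilon$. If $k<q/125$ and $k<\ell/140$, then (c) gives $e_k>10^{-5}\sqrt\varepsilon\ge\varepsilon$. This proves the lower bound. ∎

Since $N(\varepsilon)\ge1$, part (d) determines $N(\varepsilon)$ within absolute constant factors. For $\kappa\ge2$ and $\varepsilon\le10^{-10}$, it reads

$$N(\varepsilon)=\Theta\big(\min\{q+1,\ \sqrt\kappa\,\log(1/\varepsilon)\}\big).\tag{4.10}$$

## 5. Applications

We first consider the structured Broyden family. Yabe and Yamaki [23] measure the initial error in the weighted Frobenius norm $\|E\|_{F,M}=\|M^{-1}EM^{-1}\|_F$, where $M=H^{1/2}$. The update (2.4) makes no use of $\mathcal L$. The next theorem shows that, on quadratic functions and for $k\le q/125$, it is nevertheless optimal under this measure, up to absolute constants in the base and in front of the bound. Upper bounds of the type in part (a) are known for the convex class [13, 19]. The new assertion is part (b).

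**Theorem 4** *Let $0<\delta\le1/2$. Consider strictly convex quadratic functions with Hessian $H=C+G$, where $C$ is constant, $G\in\mathcal L$ and $\|C-H\|_{F,M}\le\delta$.*

*(a) If $|\phi_i-1|\le1/(5\delta)$ for all $i$, then the method (2.4) satisfies (2.3) with $\varepsilon=(2\delta/\sqrt k)^k$.*

*(b) If $q\ge125k$, then no method with $k$ evaluations attains the factor $10^{-5}\big(\delta/(54\sqrt k)\big)^k$ on this class.*

*Proof.* (a) By a linear change of variables we may assume that $H=I$. We may also assume that the steps considered are nonzero. Suppose that $\|B_i-I\|_F\le\delta$. In an orthonormal basis whose first vector is parallel to $s_i$, write

$$B_i-I=\begin{pmatrix}a&w^T\\w&E\end{pmatrix},\qquad\text{so that}\qquad B_{i+1}-I=\begin{pmatrix}0&0\\0&E+cww^T\end{pmatrix},\quad c=\frac{\phi_i-1}{1+a}.$$

Put $t_i^2=a^2+\|w\|^2$. Since $|c|\delta\le2/5$,

$$\|B_{i+1}-I\|_F^2\le\|E\|_F^2+(2|c|\delta+c^2\delta^2)\|w\|^2\le\|B_i-I\|_F^2-t_i^2.$$

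By induction the method is well defined, and $\sum t_i^2\le\delta^2$. Moreover,

$$\|x_{i+1}-x_*\|=t_i\|s_i\|\le2t_i\|x_i-x_*\|.$$

The inequality of arithmetic and geometric means gives the assertion.

(b) Apply Theorem 2 with $\delta_1=\delta/(2\sqrt{20k})$ in place of $\delta$. Let $\theta_1$ be the corresponding number (2.2), and take $\beta=(\theta_1/3)^k$. The hard problems satisfy

$$\|G\|_{F,M}\le\frac{\delta_1\sqrt{20k}}{1-\delta_1}\le\delta,$$

and $\theta_1/3\ge\delta_1/6\ge\delta/(54\sqrt k)$. The proof of Theorem 3(b), (c) now applies. ∎

Next let $\mathcal L$ consist of the symmetric matrices with arbitrary diagonal whose off-diagonal entries are supported on a given graph. Let $D$ be the degeneracy of the graph, that is, the largest minimum degree of a subgraph. Then

$$D/2\le q\le D+1.$$

For the first inequality, a subgraph with $n'$ vertices and minimum degree $D$ supports a space of matrices of dimension at least $n'D/2$. Each vector imposes at most $n'$ conditions on this space. For the second, order the vertices so that each has at most $D$ later neighbors. Take $S\in R^{n\times(D+1)}$ with any $D+1$ rows independent. The equation $ES=0$ then forces the rows of $E$ to vanish one after another.

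Thus (4.10) holds with $D$ in place of $q$, for every sparsity pattern. This includes graphs without short cycles, which contain no dense block of order greater than two.

Finally we consider least squares problems, $f=\frac12\|r\|^2$, whose computed part is the Gauss–Newton matrix. Here a method sees all residuals and the whole Jacobian, which is more information than $f$ and $\nabla f$. The lower bounds persist for guarantees whose neighborhood is uniform over a compact family of problems.

**Theorem 5** *Let $\beta$ be an admissible bound for $k$, and take $C$, $g$ and the compact set of matrices $G$ from Theorem 2. Consider the $n+1$ residuals*

$$r(x)=\begin{pmatrix}C^{1/2}x-tC^{-1/2}g\\ 1+\frac12x^TGx\end{pmatrix}\tag{5.1}$$

*and the starting point $x_0=0$. For all sufficiently small $t>0$, each problem (5.1) has a local minimizer $x_*=O(t)$ at which (A1) and (A2) hold, with the Gauss–Newton matrix as the computed part. For every such $t$ and every method that evaluates $r$ and its Jacobian at $x_0,\dots,x_{k-1}$, there is a $G$ for which (2.3) with $\varepsilon=\frac12\cdot10^{-5}\beta$ has probability at most $1/10$.*

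*Proof.* Up to an additive constant,

$$f(x)=-tg^Tx+\tfrac12x^T(C+G)x+\tfrac18(x^TGx)^2.$$

By the implicit function theorem, there is a local minimizer $x_*=t(C+G)^{-1}g+O(t^3)$, uniformly in $G$. The Gauss–Newton matrix is $C+Gxx^TG$, and the remainder of the Hessian is $(1+\frac12x^TGx)G\in\mathcal L$. At $x_*$ these matrices are $C+O(t^2)$ and $G+O(t^2)$. Hence (A1) and (A2) hold for small $t$.

The data at $x_0=0$ do not depend on $G$, and the data at $x_i$ are determined by $Gx_i$. For small $t$, inequality (2.3) with the stated $\varepsilon$ implies that $\hat s=x_k/t$ satisfies the event in (4.2). Its probability, averaged over $G$, is therefore at most $1/10$. ∎

## 6. Conclusions

We have determined, within absolute constant factors, the worst-case number of gradients needed for local minimization under (A1) and (A2), for every linear structure and every reduction factor $\varepsilon\le10^{-10}$. The structure enters only through its recovery number $q$. With at most $q/125$ gradients, it cannot save more than a constant factor in the number of evaluations. With $q+1$ gradients, it gives a Newton step. On quadratic functions, the structured Broyden family is optimal in the sense of Theorem 4, although it ignores $\mathcal L$.

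The lower bounds take the worst case over the computed part. The hard matrix (4.5) contains a large penalty term, of the kind that occurs in the augmented Lagrangian for linear constraints, and $\kappa$ is measured after preconditioning by it. We have not proved the same bounds for a computed part prescribed in advance, such as $C=I$, together with an arbitrary space $\mathcal L$. Nor have we optimized the numerical constants or determined $e_k$ in the range $q/125<k\le q$.
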